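# Stable recovery of all $s$-sparse signals from $(2+\varepsilon)s$ designed measurements by limited shrinkage thresholding at proportional sparsity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Compressed sensing; Uniform sparse recovery; Limited shrinkage thresholding operator; Stability; Real error-correcting codes

## Abstract

Recovering every $s$-sparse vector in $\mathbb R^n$ takes at least $2s$ linear measurements. Prony's method meets this bound but amplifies noise exponentially in $s$, while $\ell_1$-minimization and restricted isometry analyses of thresholding need order $s\ln(n/s)$ measurements. We show that nearly minimal sampling, stability and efficient decoding are compatible when $s$ is proportional to $n$ and the matrix may be designed. We construct a matrix with at most $\lceil(2+\varepsilon)s\rceil$ orthonormal rows for which a block limited shrinkage thresholding iteration recovers all $s$-sparse signals at a linear rate, up to an error proportional to the noise. The noise may be adversarial, and its amplification depends only on $\varepsilon$ and $n/s$. When these two quantities are fixed, an iteration costs $O(n^2)$ arithmetic operations. For any sparsity $s\le n/2$ and any fixed $\varepsilon>0$, a second construction gives the classical uniform $\ell_2/\ell_1$ guarantee in polynomial time from $\varepsilon s\ln(n/s)+O(s)$ measurements, with constant $\exp(O(\varepsilon^{-2}))$. Both constructions are randomized, and their constants are too large for practical use.

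## 1. Introduction

Compressed sensing (CS) reconstructs a sparse signal from few linear observations [1–3]. The data are

$$b=Ax+e, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, the signal $x$ is close to a vector with at most $s$ nonzero entries, and $e$ is noise. The natural estimate solves

$$\min_x\|Ax-b\|_2^2\quad \text{s.t.}\quad \|x\|_0\le s. \tag{2}$$

We are interested in methods with three properties. They should be *uniform*, meaning that one matrix works for all signals and all noise vectors. They should be *stable*, meaning that noise amplification stays bounded as $s$ and $n$ grow proportionally. They should also run in polynomial time. Uniformity alone forces $m\ge2s$, and the question is how closely this bound can be approached with all three properties.

If one of the last two properties is dropped, the answer is classical. Prony's method and Reed–Solomon decoding use $2s$ consecutive Fourier samples [3,4], but the relevant Vandermonde matrices are exponentially ill-conditioned [5]. For a Gaussian matrix with $(2+\varepsilon)s$ rows, the global minimizer of (2) is stable, but no efficient way to find it is known.

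Convex relaxation has all three properties at a higher cost. For Gaussian matrices with $m=n/2$, Donoho's uniform guarantee covers $s\approx0.089m$ [6]. For any matrix, uniform recovery by $\ell_1$-minimization requires $m\ge cs\ln(n/s)$ [7]. Minimizing the $\ell_p$ quasi-norm with small $p$ reduces the coefficient of the logarithm [8], provided that a global minimizer can be found.

Thresholding algorithms such as iterative hard thresholding (IHT) [9] attack (2) directly. Hu, Hu and Yang [10] introduced limited shrinkage thresholding (LST) operators, which include the SCAD, MCP and $\ell_p$ rules, and combined them with continuation and truncation. Li and Wang [11] placed these operators inside an ADMM scheme and observed higher recovery rates than for IHT. Both analyses assume the restricted isometry property (RIP). With a fixed isometry constant, this again forces $m$ to be of order at least $s\ln(n/s)$.

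Fewer measurements are known to suffice without uniformity. Spatial coupling reaches the information-theoretic limit for typical signals from a known distribution [12,13]. Fletcher, Rangan and Goyal [14] exploit a known, rapidly decaying power profile. Price and Woodruff [15] trade measurements against the approximation factor when the matrix is drawn independently of the signal. These guarantees do not cover a signal chosen after the matrix.

Our starting point is that the two LST axioms say exactly this: *return a sparsest point within a given distance of the input*. That description makes sense for a block of coordinates in any Euclidean metric. We choose a metric in which sparse blocks become almost supported on an initial segment. The contributions are as follows. Throughout, $0<\varepsilon\le1$, $1\le s\le n/2$, and $L$ is an iteration count chosen by the user.

(1) We construct a matrix with $AA^T=I$ and $m\le\lceil(2+\varepsilon)s\rceil$, and a block LST algorithm whose $s$-sparse output satisfies

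$$\|\hat x-x\|_2\le C\big(\sigma_s(x)_2+\|e\|_2+2^{-L}\|x\|_2\big)\quad\text{for all }x,e. \tag{3}$$

Here $\sigma_s(x)_p$ is the $\ell_p$ distance from $x$ to the $s$-sparse vectors, and $C$ depends only on $\varepsilon$ and $n/s$. For fixed $\varepsilon$ and $n/s$, the cost is $O(Ln^2)$ (Theorem 2). To our knowledge, this is the first uniform, stable and efficient method to approach $m=2s$ at every fixed sparsity ratio.

(2) For every sparsity level, we construct a matrix with columns of norm at most one and $m\le\varepsilon s\ln(n/s)+O(s)$, and a decoder satisfying

$$\|\hat x-x\|_2\le C\big(s^{-1/2}\sigma_s(x)_1+\|e\|_2+2^{-L}\|x\|_1\big)\quad\text{for all }x,e, \tag{4}$$

with $C=\exp(O(\varepsilon^{-2}))$. The time is polynomial for fixed $\varepsilon$ (Theorem 3). Thus the guarantee of Candès, Romberg and Tao [2] is efficiently achievable with an arbitrarily small coefficient in front of $s\ln(n/s)$.

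(3) For any fixed fraction of gross errors, we obtain real error-correcting codes that approach the Singleton bound and can be decoded efficiently and stably (Corollary 1).

Several ingredients come from coding theory. Spreading errors over short inner codes and repairing the few failures with an outer code is the method of Alon, Edmonds and Luby [16] and of Guruswami and Indyk [17]. It needs errors that occupy long symbols, so it does not apply directly to scalar sparsity. Nested inner codes appear in generalized concatenation [18], initial-segment supports in the Rosenbloom–Tsfasman metric [19], and the trade between errors and erasures in [20]. The new steps are the stable conversion of arbitrary supports into initial segments, and the LST iteration that removes the conversion error without doubling the number of measurements.

Section 2 collects definitions and known results. Section 3 gives necessary conditions and constructs the matrix. Section 4 presents and analyzes the algorithm. Section 5 contains two applications, and Section 6 concludes.

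## 2. Some preliminaries

We write $[n]=\{1,\dots,n\}$ and $\Sigma_s=\{x:\|x\|_0\le s\}$. An unmarked norm is the Euclidean or spectral norm. The truncation $\mathbb H_s$ keeps $s$ entries of largest magnitude and sets the others to zero. The letter $c$ denotes positive absolute constants that may change between occurrences. Running times count real arithmetic operations and comparisons, once the matrices have been constructed.

**Definition 1** (see [10,11]). A map $\mathbb{LT}_\tau:\mathbb R\to\mathbb R$ is an LST operator with threshold $\tau$ if $\mathbb{LT}_\tau(u)=0$ for $|u|\le\tau$ and $|\mathbb{LT}_\tau(u)-u|\le\tau$ for all $u$.

**Definition 2.** Let $T\in\mathbb R^{\ell\times\ell}$ be invertible and $\tau\ge0$. A *block LST operator* for $T$ is any map of the form

$$\mathbb{LT}_\tau(u)=Tv,\qquad v\in\arg\min\{\|v'\|_0:\ \|Tv'-u\|\le\tau\}.$$

For $\ell=1$ and $T=1$, the two definitions coincide. A block LST operator can be evaluated by solving at most $2^\ell$ least squares problems. We use only two of its properties:

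$$\|\mathbb{LT}_\tau(u)-u\|\le\tau, \tag{5}$$

$$\|u-Tv^*\|\le\tau\ \Longrightarrow\ \|T^{-1}\mathbb{LT}_\tau(u)\|_0\le\|v^*\|_0. \tag{6}$$

**Definition 3.** The restricted isometry constant $\delta_k(B)$ is the least $\delta$ such that $\big|\|Bv\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $v\in\Sigma_k$.

**Lemma 1** (see [9] and [3, Chapters 6 and 9]).

(1) *There is an absolute constant $c_0\ge1$ with the following property. If $1\le k\le n$ and $m\ge c_0k\ln(\mathrm en/k)$, then an $m\times n$ matrix $B$ with independent $\mathcal N(0,1/m)$ entries has $\delta_{3k}(B)\le1/4$ with probability at least $1-2\exp(-m/c_0)$.*

(2) *Let $\delta_{3k}(B)\le1/4$, $\zeta\in\Sigma_k$ and $y=B\zeta+f$. The IHT iterates $v^0=0$, $v^{j+1}=\mathbb H_k(v^j+B^T(y-Bv^j))$ satisfy*

$$\|v^j-\zeta\|\le2^{-j}\|\zeta\|+5\|f\|.$$

Part (2) follows by iterating the standard estimate $\|v^{j+1}-\zeta\|\le2\delta_{3k}\|v^j-\zeta\|+2\sqrt{1+\delta_{3k}}\,\|f\|$. The next lemma is needed only in Section 5.1.

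**Lemma 2** (see [21] and [3, Section 13.4]). *Let $\Phi$ be a zero-one matrix with $d$ ones in each column. Suppose that any $j\le3s$ columns together have ones in at least $\frac{19}{20}dj$ rows. Given $\Phi x^*+f$ with $x^*\in\Sigma_s$, sparse matching pursuit returns, after $O(L)$ iterations, a vector $\tilde x\in\Sigma_s$ with*

$$\|\tilde x-x^*\|_1\le2^{-L}\|x^*\|_1+c\|f\|_1/d.$$

Each iteration of that algorithm adds to every coordinate the median of its $d$ residuals and then applies $\mathbb H_s$.

## 3. Recovery conditions and the sensing matrix

We first record what no decoder can achieve. The proof is the usual packing argument [7,22].

**Proposition 1.** *Let $s\le n/2$. Suppose that some decoder satisfies (3) for all $L$ and $\|A\|\le1$, or that some decoder satisfies (4) for all $L$. Then*

$$m\ge2s\qquad\text{and}\qquad m\ge\frac{s\ln(n/(4s))}{2\ln(3+3C)}.$$

**Proof.** Letting $L\to\infty$ shows that $A$ is injective on $\Sigma_s$. Hence any $2s$ columns are independent, and $m\ge2s$.

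By [3, Lemma 10.12], there are at least $(n/(4s))^{s/2}$ sets $S\subset[n]$ of size $s$ whose pairwise intersections have size less than $s/2$. Also, the unit ball of a normed space of dimension at most $m$ contains at most $(1+2/\delta)^m$ points at mutual distance at least $\delta$.

Under (3), decoding $Ax'=Ax+A(x'-x)$ gives $\|x-x'\|\le C\|A(x-x')\|$ for $x,x'\in\Sigma_s$. The points $A\mathbf 1_S/\sqrt s$ therefore lie in the Euclidean unit ball and are $1/C$-separated.

Under (4), give the range of $A$ the norm $\|y\|_*=\min\{\|u\|_1:Au=y\}$. If $x,x'\in\Sigma_s$ and $Ax=A(x'+u)$, then decoding this vector gives $\|x-x'-u\|\le C\|u\|_1/\sqrt s$. Restricting to the support of $x-x'$ yields $\|x-x'\|_1\le(1+\sqrt2C)\|u\|_1$. So the points $A\mathbf 1_S/s$ lie in the unit ball of $\|\cdot\|_*$ and are $(1+\sqrt2C)^{-1}$-separated.

In both cases $(n/(4s))^{s/2}\le(3+3C)^m$. □

We now turn to the construction. Fix $0<\varepsilon\le1$ and $1\le s\le n/2$, and put

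$$\omega=\frac n{\varepsilon s},\qquad \xi=\frac\varepsilon{50},\qquad \gamma=\frac1{\lceil50\omega\rceil},\qquad \mu=\Big(\frac\gamma{2c_0}\Big)^2.$$

The block length $\ell$ is the smallest positive multiple of $1/\gamma$ with

$$\mu\gamma^2\ell\ge4\ln(2\ell+2). \tag{7}$$

Set $a=\gamma\ell$, which is an integer. Then $\gamma\le\xi s/n$, $a\ge1/\gamma\ge2/\xi\ge100$, and $\ell/\mu\le\omega^c$. Finally, define

$$\alpha=\Big(\frac\gamma{20}\Big)^{4/\xi},\qquad K=\frac{30}{\alpha\sqrt\mu},\qquad \eta=\frac{\sqrt{\gamma\mu}}{40K},\qquad P=\Big\lceil\frac4\xi\ln\frac1{\alpha\eta}\Big\rceil. \tag{8}$$

For a matrix $Q$, let $Q^{(r)}$ consist of its first $r$ rows. The following lemma holds for every positive integer $\ell$, whether or not it satisfies (7).

**Lemma 3.** *Put $r(k)=\min\{\ell,\lceil(1+\xi)k\rceil\}$. There is an orthogonal matrix $Q\in\mathbb R^{\ell\times\ell}$ such that*

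$$\|Q^{(r(k))}v\|\ge\alpha\|v\|\quad\text{for all integers }k\ge\gamma\ell\text{ and all }v\in\Sigma_k.$$

**Proof.** Only those $k$ with $r=r(k)<\ell$ need attention. For them, $r\ge k+1$ and $r-k\ge\xi r/2$.

Let $G$ be an $\ell\times\ell$ standard Gaussian matrix and $Z=G/(5\sqrt\ell)$. Since $\mathbb E\|G\|\le2\sqrt\ell$, we have $\|Z\|\le1$ with probability at least $3/5$.

The unit vectors of $\Sigma_k$ have an $\alpha$-net of size at most $\binom\ell k(3/\alpha)^k\le(3\mathrm e/\gamma)^r\alpha^{-k}$. For a fixed unit vector $v$, the Chernoff bound $\Pr(\chi_r^2\le u^2r)\le(\sqrt{\mathrm e}\,u)^r$ and the inequality $\sqrt{\ell/r}\le1/\gamma$ give

$$\Pr\big(\|Z^{(r)}v\|\le2\alpha\big)\le(10\sqrt{\mathrm e}\,\alpha/\gamma)^r.$$

The probability that this happens at some point of the net is at most

$$(135/\gamma^2)^r\alpha^{r-k}\le(135/\gamma^2)^r(\gamma/20)^{2r}\le0.34^{\,k+1}.$$

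The sum over $k\ge1$ is less than $1/5$. So with probability at least $2/5$, we have $\|Z\|\le1$ and $\|Z^{(r(k))}v\|\ge2\alpha-\alpha$ for all relevant $k$ and all unit $v\in\Sigma_k$.

Obtain $Q$ by applying Gram–Schmidt to the rows of $Z$ in order. Then $Z^{(r)}=Z^{(r)}(Q^{(r)})^TQ^{(r)}$, and hence $\|Q^{(r)}v\|\ge\|Z^{(r)}v\|$. □

We give the rows of $Q$ rapidly decreasing weights:

$$T=\operatorname{diag}(\lambda_1,\dots,\lambda_\ell)\,Q,\qquad \lambda_j=\min\{1,(a/j)^P\}.$$

Thus

$$\gamma^P\|v\|\le\|Tv\|\le\|v\|. \tag{9}$$

The next lemma shows that $T$ sends all $w$-sparse vectors close to one coordinate subspace, whatever their supports.

**Lemma 4.** *Let $w\ge0$ be an integer and $\psi(w)=(1+3\xi)(w+a)$. For $v\in\Sigma_w$, the entries of $Tv$ with index $j>\psi(w)$ have norm at most $\eta\|Tv\|$.*

**Proof.** We may assume $\psi(w)<\ell$. Let $k=w+a$ and $r=r(k)$. Since $\xi k\ge1$, we have $a\le r\le(1+2\xi)k$. Lemma 3 gives $\|Tv\|\ge\lambda_r\alpha\|v\|$. For $j>\psi(w)$,

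$$\frac{\lambda_j}{\lambda_r}\le\Big(\frac{1+2\xi}{1+3\xi}\Big)^P\le\exp(-P\xi/4)\le\alpha\eta.$$

The entries in question therefore have norm at most $\alpha\eta\lambda_r\|v\|\le\eta\|Tv\|$. □

Until the end of Section 4.2, assume $n\ge\ell/\mu$. Smaller $n$ is treated in the proof of Theorem 2. Put $N=\lceil n/\ell\rceil$ and pad signals with zeros to length $n'=N\ell\le2n$. Then

$$\mu N\ge1,\qquad aN=\gamma n'\le2\xi s. \tag{10}$$

We view $x\in\mathbb R^{n'}$ as an $N\times\ell$ array whose rows $x_{[1]},\dots,x_{[N]}$ are the blocks. The operator $\mathbf T$ applies $T$ to every block. Set

$$k_0=\lceil2(1+3\xi)s/N\rceil+5a.$$

**Definition 4.** The *staircase* with heights $p_1,\dots,p_N\ge0$ is the set $\{(i,j)\in[N]\times[\ell]:j\le p_i\}$. A pair of staircases $E\subseteq F$ is *admissible* if

$$|E|+2|F\setminus E|\le2(1+3\xi)s+4aN. \tag{11}$$

The decoder will know $E$ but not $F$. Condition (11) charges one measurement for each known position and two for each unknown position. Because there are few staircases, one partition can spread all of them evenly.

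**Lemma 5.** *There is a partition of $[N]\times[\ell]$ into groups $\Gamma_1,\dots,\Gamma_N$ of size $\ell$ such that, for every admissible pair, all but at most $\mu N$ groups satisfy*

$$|E\cap\Gamma_g|+2|(F\setminus E)\cap\Gamma_g|\le k_0. \tag{12}$$

**Proof.** Take independent uniform permutations $\pi_1,\dots,\pi_\ell$ of $[N]$, and put $\Gamma_g=\{(\pi_j(g),j):j\in[\ell]\}$. Fix an admissible pair and a set of $g_0=\lfloor\mu N\rfloor+1$ group indices. Let $X$ be the sum of the left side of (12) over these groups. By (11), $\mathbb EX\le g_0(k_0-a)$.

The $\ell$ columns of the array contribute independently to $X$. Each contributes a sum of $g_0$ values in $[0,2]$, sampled without replacement. Hoeffding's comparison theorem [23, Theorem 4] and his bound for bounded variables give $\mathbb E\exp(\theta(X-\mathbb EX))\le\exp(g_0\ell\theta^2/2)$. Taking $\theta=\gamma$ and using (7),

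$$\Pr(X>g_0k_0)\le\exp(-g_0\gamma^2\ell/2)\le(2\ell+2)^{-2N}.$$

There are at most $(\ell+1)^{2N}$ pairs and $2^N$ sets of indices. If the conclusion fails, then $X>g_0k_0$ for one of these choices. This has probability at most $2^{-N}$. □

Let $R=Q^{(r(k_0))}$ and $k_1=\lfloor\mu N\rfloor\ell$, so that $\mu n'/2\le k_1\le\mu n'$. Since

$$c_0k_1\ln(\mathrm en'/k_1)\le c_0\mu n'\ln(\mathrm e/\mu)\le2c_0\sqrt\mu\,n'=aN,$$

Lemma 1 provides $B\in\mathbb R^{aN\times n'}$ with $\delta_{3k_1}(B)\le1/4$. Define

$$Mz=\big(Bz,\ Rz_{\Gamma_1},\dots,Rz_{\Gamma_N}\big),\qquad A_0=M\mathbf T.$$

We split measurement vectors accordingly as $y=(y_0,y_1,\dots,y_N)$.

**Proposition 2.** *The matrix $A_0$ has at most $(2+\varepsilon)s$ rows. Moreover, $\|B\|\le2/\sqrt\mu$ and $\|A_0\|\le\|M\|\le3/\sqrt\mu$.*

**Proof.** By (10), $Nk_0\le2(1+3\xi)s+6aN\le(2+18\xi)s$. Since $r(k_0)\le(1+2\xi)k_0$, the number of rows is at most

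$$(1+2\xi)(2+18\xi)s+2\xi s\le(2+25\xi)s.$$

Splitting a vector into $k_1$-sparse pieces gives $\|B\|^2\le\frac54\lceil n'/k_1\rceil\le4/\mu$. Finally, $\|M\|^2\le1+\|B\|^2$ and $\|\mathbf T\|\le1$. □

## 4. Block limited shrinkage thresholding algorithm

### 4.1. Algorithm description

In an ordinary thresholding iteration, the gradient serves as an estimate of the current error. We replace it by the following routine, which estimates a vector that is nearly supported on a staircase.

---

**Algorithm 1** Staircase decoder $\mathcal D(y,E)$

**Input:** measurements $y$ and a staircase $E$.

**Step 1:** For each $g\in[N]$, let

$$V_g=\{0\}\cup\{v\in\mathbb R^{\Gamma_g}:\ |E\cap\Gamma_g|+2|\operatorname{supp}(v)\setminus E|\le k_0\},$$

and choose $\tilde z_{\Gamma_g}\in\arg\min_{v\in V_g}\|Rv-y_g\|$.

**Step 2:** Run $J=\lceil\log_2(1/\eta)\rceil$ steps of IHT from zero, with matrix $B$, sparsity $k_1$ and data $y_0-B\tilde z$. Call the result $v^J$.

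**Output:** $\tilde z+v^J$.

---

The main algorithm alternates this routine with block LST, halving the threshold each time. It does not need to know the noise level.

---

**Algorithm 2** Block LST with continuation and truncation

**Input:** data $b$ and an integer $L\ge1$. Set $x^0=0$ and $\Delta_t=2^{-t}\cdot4K\|b\|$.

**for** $t=0,\dots,L-1$ **do**

**Step 1:** Let $E^t$ be the staircase with heights $\psi(2\|x^t_{[i]}\|_0)$.

**Step 2:** Compute $u^t=\mathbf Tx^t+\mathcal D(b-A_0x^t,E^t)$.

**Step 3:** With $\tau_t=\Delta_t/(4\sqrt N)$, set $x^{t+1}_{[i]}=T^{-1}\mathbb{LT}_{\tau_t}(u^t_{[i]})$ for all $i$.

**end for**

**Output:** a vector $\hat x$ minimizing $\|A_0\hat x-b\|$ among $\mathbb H_s(x^0),\dots,\mathbb H_s(x^L)$.

---

**Remark 1.** Step 1 and property (6) together produce the coefficient $2$. Suppose that a block of the signal has $w$ nonzero entries and the same block of the iterate has $\hat w\le w$. After applying $T$, their difference occupies about the first $w+\hat w$ positions. Treating all of these as unknown could cost $4w$ measurements. Declaring the first $2\hat w$ positions known reduces the cost to $2\hat w+2(w-\hat w)=2w$.

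### 4.2. Convergence analysis

We first bound the error of Algorithm 1. We then deduce a lower bound for $A_0$ on sparse vectors and prove linear convergence.

**Lemma 6.** *Let $(E,F)$ be admissible, and let $h\in\mathbb R^{n'}$ satisfy $\|h_{F^c}\|\le\eta\|h\|$. Then, for every $e$,*

$$\|\mathcal D(Mh+e,E)-h\|\le K\|e\|+\frac{\sqrt\gamma}8\|h\|.$$

*Moreover, $\mathcal D(0,E)=0$.*

**Proof.** Write $y=Mh+e=Mz+f$, where $z=h_F$. By Proposition 2,

$$\|f\|\le\|e\|+3\eta\|h\|/\sqrt\mu. \tag{13}$$

The difference of two elements of $V_g$ is $k_0$-sparse. Indeed, either $V_g=\{0\}$, or each element has at most $(k_0-|E\cap\Gamma_g|)/2$ nonzero entries outside $E$. Lemma 3 therefore gives

$$\|R(v-v')\|\ge\alpha\|v-v'\|\qquad(v,v'\in V_g).$$

Comparing the minimizer with $0\in V_g$ yields $\|\tilde z_{\Gamma_g}\|\le2\|y_g\|/\alpha$. This proves $\mathcal D(0,E)=0$ and shows that $\|\tilde z\|\le2(\|z\|+\|f\|)/\alpha$.

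If a group satisfies (12), then $z_{\Gamma_g}\in V_g$. Comparing the minimizer with $z_{\Gamma_g}$ yields $\|\tilde z_{\Gamma_g}-z_{\Gamma_g}\|\le2\|f_g\|/\alpha$.

Write $z-\tilde z=\zeta+\zeta'$, where $\zeta$ is the part on the groups violating (12). By Lemma 5, $\zeta\in\Sigma_{k_1}$. The preceding bounds give

$$\|\zeta\|\le\frac3\alpha(\|z\|+\|f\|),\qquad\|\zeta'\|\le\frac2\alpha\|f\|.$$

The data in Step 2 equal $B\zeta+(B\zeta'+f_0)$, and $\|B\zeta'+f_0\|\le5\|f\|/(\alpha\sqrt\mu)$. By Lemma 1,

$$\|\mathcal D(y,E)-z\|\le\eta\|\zeta\|+\frac{25\|f\|}{\alpha\sqrt\mu}+\|\zeta'\|\le K(\|f\|+\eta\|z\|).$$

Combining this with (13) and $\|h-z\|\le\eta\|h\|$, we obtain

$$\|\mathcal D(y,E)-h\|\le K\|e\|+\frac{5K\eta}{\sqrt\mu}\|h\|.$$

By (8), the last coefficient is $\sqrt\gamma/8$. □

**Lemma 7.** *Every $v\in\Sigma_{2s}$ satisfies $\|\mathbf Tv\|\le2K\|A_0v\|$.*

**Proof.** Let $E=F$ be the staircase with heights $\psi(\|v_{[i]}\|_0)$. Then $|E|\le(1+3\xi)(2s+aN)$, so the pair is admissible. By Lemma 4, $h=\mathbf Tv$ satisfies the hypothesis of Lemma 6. Taking $e=-Mh$ gives $\|h\|\le K\|A_0v\|+\|h\|/8$. □

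**Theorem 1.** *Let $x\in\Sigma_s$ and $b=A_0x+e$. For any choice of block LST operators, some iterate $x^t$ of Algorithm 2, with $0\le t\le L$, satisfies*

$$\|\mathbf T(x^t-x)\|\le\Theta:=\max\Big\{\Delta_L,\ \frac{8K}{\sqrt\gamma}\|e\|\Big\}.$$

**Proof.** Lemma 7 gives $\|\mathbf Tx\|\le2K(\|b\|+\|e\|)$. If $\|e\|>\|b\|$, then $t=0$ works. Assume from now on that $\|e\|\le\|b\|$.

Put $w_i=\|x_{[i]}\|_0$ and $w_i^t=\|x^t_{[i]}\|_0$. Consider the two assertions

$$\|\mathbf T(x^t-x)\|\le\Delta_t,\qquad\sum_{i=1}^N\max\{w_i,w_i^t\}\le s+aN. \tag{14}$$

Both hold for $t=0$. We show that they pass from $t$ to $t+1$ whenever $\Delta_t\ge8K\|e\|/\sqrt\gamma$.

Let $\bar w_i=\max\{w_i,w_i^t\}$, and let $F$ be the staircase with heights $\psi(\bar w_i+w_i^t)$. Then $E^t\subseteq F$. Row $i$ contains at most $(1+3\xi)(2w_i^t+a)$ points of $E^t$, and at most $(1+3\xi)(\bar w_i-w_i^t)+1$ points of $F\setminus E^t$. Hence

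$$\begin{aligned}|E^t|+2|F\setminus E^t|&\le\sum_{i=1}^N\big[(1+3\xi)(2\bar w_i+a)+2\big]\\&\le(1+3\xi)(2s+3aN)+2N\\&\le2(1+3\xi)s+4aN,\end{aligned}$$

where the last step uses $\xi\le1/50$ and $a\ge100$. So $(E^t,F)$ is admissible.

Let $h=\mathbf T(x-x^t)$. Block $i$ of $x-x^t$ has at most $\bar w_i+w_i^t$ nonzero entries, so Lemma 4 gives $\|h_{F^c}\|\le\eta\|h\|$. Since $b-A_0x^t=Mh+e$, Lemma 6 gives

$$\|u^t-\mathbf Tx\|\le K\|e\|+\frac{\sqrt\gamma}8\Delta_t\le\frac{\sqrt\gamma}4\Delta_t=\sqrt{\gamma N}\,\tau_t. \tag{15}$$

By (5) and (15),

$$\|\mathbf T(x^{t+1}-x)\|\le\sqrt N\tau_t+\sqrt{\gamma N}\tau_t\le\Delta_{t+1}.$$

Also by (15), at most $\gamma N$ blocks have $\|u^t_{[i]}-Tx_{[i]}\|>\tau_t$. These blocks contain at most $\gamma N\ell=aN$ coordinates. In every other block, (6) gives $w_i^{t+1}\le w_i$. This proves (14) at $t+1$.

To finish, take the first $t\le L$ with $\Delta_t<8K\|e\|/\sqrt\gamma$, or take $t=L$ if there is none. □

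### 4.3. Stability and complexity analysis

We now pass to the truncated output and normalize the matrix.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon\le1$, $1\le s\le n/2$ and $\omega=n/(\varepsilon s)$. There exist a matrix $A\in\mathbb R^{m\times n}$ with*

$$AA^T=I,\qquad m\le\lceil(2+\varepsilon)s\rceil,$$

*and a deterministic algorithm such that, for all $x\in\mathbb R^n$, $e\in\mathbb R^m$ and $L\ge1$, the algorithm computes from $b=Ax+e$ a vector $\hat x\in\Sigma_s$ with*

$$\|\hat x-x\|\le\exp\big(c\,\varepsilon^{-2}\ln^2\omega\big)\big(\sigma_s(x)_2+\|e\|+2^{-L}\|x\|\big).$$

*It uses at most $\exp(\omega^c)\,Ln^2$ operations.*

**Proof.** Suppose first that $n\ge\ell/\mu$, and consider the setting of Theorem 1. For the iterate given there, (9) implies

$$\|\mathbb H_s(x^t)-x\|\le2\|x^t-x\|\le2\gamma^{-P}\Theta.$$

The residual of $\hat x$ is no larger than that of $\mathbb H_s(x^t)$, so

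$$\|A_0(\hat x-x)\|\le2\|e\|+2\|A_0\|\gamma^{-P}\Theta.$$

Since $\hat x-x\in\Sigma_{2s}$, Lemma 7, (9) and Proposition 2 give

$$\|\hat x-x\|\le C_0\big(\|e\|+2^{-L}\|b\|\big),\qquad C_0=\frac{100K^2\gamma^{-2P}}{\sqrt{\gamma\mu}}. \tag{16}$$

By (8), the numbers $\ln(1/\alpha)$, $\ln K$ and $\ln(1/\eta)$ are $O(\varepsilon^{-1}\ln\omega)$. Thus $P=O(\varepsilon^{-2}\ln\omega)$ and $\ln C_0=O(\varepsilon^{-2}\ln^2\omega)$.

Let $A_1$ consist of the first $n$ columns of $A_0$. Let the rows of $A$ be an orthonormal basis of the row space of $A_1$. Then $A_1=WA$ with $W=A_1A^T$ and $\|W\|\le3/\sqrt\mu$. For arbitrary $x\in\mathbb R^n$, put $x^*=\mathbb H_s(x)$. From $b=Ax+e$ we obtain

$$Wb=A_1x^*+W\big(A(x-x^*)+e\big).$$

The second term has norm at most $\|W\|(\sigma_s(x)_2+\|e\|)$, and $\|Wb\|\le\|W\|(\|x\|+\|e\|)$. Run Algorithm 2 on $Wb$ and delete the padded coordinates. Applying (16) to $x^*$ and adding $\|x-x^*\|$ proves the error bound.

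One iteration makes $2N$ searches, each over at most $2^\ell$ supports, and $O(J)$ matrix–vector products and truncations. Since $\ell$ and $J$ are at most $\omega^c$, the operation count follows.

It remains to treat $n<\ell/\mu\le\omega^c$. Apply Lemma 3 in dimension $n$ with $k=2s\ge\gamma n$, and take $A=Q^{(r(2s))}$. This matrix has at most $\lceil(2+2\xi)s\rceil$ rows. Solve (2) by exhaustive search. The minimizer satisfies $\|\hat x-x^*\|\le2(\sigma_s(x)_2+\|e\|)/\alpha$, and the cost is at most $\exp(\omega^c)$ after increasing $c$. □

**Remark 2.**

(1) By Proposition 1, the coefficient $2$ is optimal. The same proposition shows that the stability constant must grow at least like a power of $n/s$ when $m=O(s)$. For fixed $\varepsilon$, our bound is quasi-polynomial in $n/s$.

(2) For this matrix, the algorithm approximates the global optimum of (2) for every data vector $b$. If $x^\star$ is a global minimizer and $C$ is the constant of Theorem 2, then $\|A\hat x-b\|\le(1+C)\|Ax^\star-b\|+C2^{-L}\|x^\star\|$.

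(3) The matrix can be sampled. Each draw of $Q$ succeeds with probability at least $2/5$ and can be checked by enumerating supports. The partition and $B$ fail with total probability at most $2^{-N}+2\exp(-aN/c_0)$. We do not give an efficient way to certify these last two choices.

## 5. Applications

### 5.1. Signal reconstruction at any sparsity level

The bounds of Theorem 2 deteriorate as $n/s$ grows. An expander of small degree reduces an arbitrary sparsity ratio to a fixed one.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon\le1$ and $1\le s\le n/2$. There exist a matrix $A\in\mathbb R^{m\times n}$ with columns of norm at most one and*

$$m\le\varepsilon s\ln(n/s)+cs,$$

*and a deterministic algorithm whose output $\hat x\in\Sigma_{2s}$ satisfies (4) with $C=\exp(c/\varepsilon^2)$, for all $x$, $e$ and $L\ge1$. It uses $O((L+\ln n)n^2)$ operations, where the implied constant depends only on $\varepsilon$.*

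**Proof.** It suffices to obtain $m\le c(s+\varepsilon s\ln(n/s))$ and then divide $\varepsilon$ by an absolute constant. Put

$$d=20+\lceil\varepsilon\ln(n/s)\rceil,\qquad q=\lceil(2\mathrm e^{1/\varepsilon})^{20}\rceil.$$

Form a zero-one matrix $\Phi$ with $n$ columns by stacking $d$ tables of $3qs$ rows each. Every column has a single one in each table, placed independently and uniformly.

Fix $j\le3s$ columns and expose their $dj$ ones in order. Each lands in an already occupied row with conditional probability at most $j/(3qs)$. So more than $dj/20$ such collisions occur with probability at most $2^{dj}(j/(3qs))^{dj/20}$. Since $d\ge20$, the union bound over all sets of $j$ columns is at most

$$\Big[\frac{\mathrm en}j\cdot\frac j{3s}\cdot(2q^{-1/20})^d\Big]^j\le\Big[\frac ns\,\mathrm e^{-d/\varepsilon}\Big]^j\le\mathrm e^{-20j}.$$

Summing over $j$, we may fix $\Phi$ satisfying the hypothesis of Lemma 2.

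Apply Theorem 2 with dimension $3qsd$, sparsity $2sd$, and its parameter $\varepsilon$ equal to $1$. This gives a matrix $A'$ with at most $6sd$ rows and stability constant $C_1=\exp(O(\ln^2q))=\exp(O(\varepsilon^{-2}))$.

Let $k_2=\lfloor\varepsilon s\rfloor$. If $k_2\ge1$, take a matrix $B'$ from Lemma 1 with $n$ columns, $\lceil c_0k_2\ln(\mathrm en/k_2)\rceil$ rows and $\delta_{3k_2}(B')\le1/4$. Otherwise let $B'$ have no rows. Define

$$A=\frac12\begin{pmatrix}d^{-1/2}A'\Phi\\B'\end{pmatrix},$$

and split $b=(b',b'')$ accordingly. The columns of $A$ have norm at most one. Since $\varepsilon\ln(\mathrm e/\varepsilon)\le1$, the number of rows is at most $c(s+\varepsilon s\ln(n/s))$.

Write $x^*=\mathbb H_s(x)$, $\sigma=\sigma_s(x)_1$ and $\nu=\sigma/\sqrt s+\|e\|+2^{-L}\|x\|_1$. The vector $\Phi x^*$ is $sd$-sparse, and $\|\Phi(x-x^*)\|_1\le d\sigma$. The elementary inequality $\sigma_k(v)_2\le\|v\|_1/\sqrt k$ therefore gives

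$$\sigma_{2sd}(\Phi x)_2\le\sqrt{d/s}\;\sigma.$$

Also $\|\Phi x\|\le\sqrt d\,\|x\|_1$. The decoder of Theorem 2, applied to $2\sqrt d\,b'$, thus returns $\hat y$ with $\|\hat y-\Phi x\|\le2C_1\sqrt d\,\nu$. By Cauchy–Schwarz,

$$\|\hat y-\Phi x^*\|_1\le\big(2C_1\sqrt{3q}+1\big)d\sqrt s\,\nu.$$

Applying Lemma 2 to $\hat y$ yields $\tilde x\in\Sigma_s$ such that $h=x-\tilde x$ satisfies

$$\|h\|_1\le C_2\sqrt s\,\nu,\qquad C_2=\exp(O(\varepsilon^{-2})). \tag{17}$$

If $k_2=0$, then $s<1/\varepsilon$, and (17) proves (4) with $\hat x=\tilde x$.

Otherwise $k_2\ge\varepsilon s/2$. Split $h$ into pieces $h^{(0)},h^{(1)},\dots$ of $k_2$ entries each, in order of decreasing magnitude. Then $\sum_{i\ge1}\|h^{(i)}\|\le\|h\|_1/\sqrt{k_2}$, and so

$$2b''-B'\tilde x=B'h^{(0)}+f,\qquad\|f\|\le2\|h\|_1/\sqrt{k_2}+2\|e\|.$$

Run $\lceil\log_2s\rceil$ steps of IHT with sparsity $k_2$ on these data. Add the result to $\tilde x$ to obtain $\hat x\in\Sigma_{2s}$. By Lemma 1,

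$$\|\hat x-x\|\le\frac{\|h\|_1}s+5\|f\|+\frac{\|h\|_1}{\sqrt{k_2}}\le\frac{12\|h\|_1}{\sqrt{k_2}}+10\|e\|.$$

Together with (17), this proves (4). The operation count follows because $sd=O(n)$, the matrix $B'$ has $O(n)$ rows, and $q$ depends only on $\varepsilon$. □

**Remark 3.** For every sufficiently large fixed $C$, Theorem 3 achieves (4) in polynomial time with $O\big(s+s\ln(n/s)/\sqrt{\ln C}\big)$ measurements. The lower bound of Proposition 1 has $\ln C$ in place of $\sqrt{\ln C}$. We do not close this gap.

### 5.2. Correction of gross errors

Candès and Tao [24] used sparse recovery to correct gross errors in real codewords, and Candès and Randall [25] allowed additional dense noise. By the Singleton bound, a linear code of length $n$ that corrects $s$ errors has dimension at most $n-2s$. Theorem 2 approaches this bound with a stable decoder.

**Corollary 1.** *Let $n,s,\varepsilon$ be as in Theorem 2, and let $C$ be its stability constant. There is a matrix $U\in\mathbb R^{n\times k}$ with orthonormal columns and $k\ge n-\lceil(2+\varepsilon)s\rceil$ such that the following holds. For all $v\in\mathbb R^k$, $x\in\Sigma_s$ and $e\in\mathbb R^n$, one can compute from $y=Uv+x+e$ a vector $\hat v$ with*

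$$\|\hat v-v\|\le(C+1)\|e\|+C2^{-L}\|x\|.$$

*For fixed $\varepsilon$ and $n/s$, this takes $O(Ln^2)$ operations.*

**Proof.** Let the columns of $U$ be an orthonormal basis of $\ker A$. Then $Ay=Ax+Ae$ and $\|Ae\|\le\|e\|$. Compute $\hat x$ from $Ay$ by Theorem 2, and set $\hat v=U^T(y-\hat x)$. The bound follows from $\hat v-v=U^T(x-\hat x+e)$. □

## 6. Conclusion

At every fixed sparsity ratio, a designed matrix with $(2+\varepsilon)s$ rows allows uniform, stable and polynomial-time recovery. The asymptotic threshold is therefore the same as for noiseless recovery with unlimited computation. The proof uses a graded change of basis to turn sparse supports into staircases, and a block LST operator to keep the iterates from overestimating sparsity. At arbitrary sparsity, the method makes the coefficient of $s\ln(n/s)$ as small as desired, with a stability constant independent of the dimensions.

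The constants in both the error bound and the running time are far too large for practical use, and we report no numerical experiments. It remains open whether efficient decoding from $O(s)$ measurements is possible with a stability constant polynomial in $n/s$, and whether the matrices can be made explicit.
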